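\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact rates of univariate error function neural network approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find exact asymptotics of the best uniform approximation on a compact
interval by networks with one hidden layer of $n$ error function neurons, all
weights being free. Over the classes given by a concave modulus of continuity
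of a derivative we obtain the asymptotically sharp Jackson inequality, in which
each neuron is worth two linear parameters. For individual functions with
finitely many algebraic singularities we prove a law of Newman--Stahl type: the
error is $\exp(-(\pi+o(1))\sqrt{n/\sigma})$, where an interior singularity of
order $\alpha$ contributes $1/\alpha$ to $\sigma$ and an endpoint singularity
contributes $1/(2\alpha)$. Corners are the only exception, and their
contribution is found within a factor of two. For the Gaussian activation there
is no exception. We also show that for some even functions even networks need
twice the optimal number of neurons, and that for some functions the hyperbolic
tangent needs at most half as many neurons as the error function.
\end{abstract}

\section{Introduction}

Anastassiou studied neural network operators by means of Jackson type
inequalities in \cite{A1}. He later treated the hyperbolic tangent in \cite{A2}
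and the error function in \cite{A3}. The estimates of \cite{A3} concern two
kinds of functions: those for which a modulus of continuity of some derivative
is given, and those of fractional smoothness. They are upper bounds for
particular operators with prescribed inner weights. They do not tell what the
best network with $n$ neurons achieves, nor whether the choice of the activation
matters.

For networks with free weights the orders of approximation of smooth functions
are well studied, see Mhaskar \cite{Mh}, Goebbels \cite{Go}, and, for Gaussians,
Hangelbroek and Ron \cite{HR}. The classical theories go further than orders.
For trigonometric polynomials there are the exact theorems of Favard and
Korneichuk \cite{Ko}. For rational functions of degree $n$, Newman \cite{Ne}
discovered root-exponential convergence to $|x|$, and Stahl \cite{St} proved
that the error for $|x|^{\alpha}$ on $[-1,1]$ is asymptotic to a constant times
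$e^{-\pi\sqrt{\alpha n}}$.

In this article we prove theorems of both kinds for the distance $E_n(f)$ from
$f$ to the error function networks with $n$ neurons. Theorem \ref{tJ} gives the
asymptotically sharp Jackson inequality for every order of smoothness and every
concave modulus of continuity. For example, on $[0,1]$,
\begin{equation*}
\sup_{\|f^{(r)}\|_\infty\le1}E_n(f)\sim\frac{\mathcal K_r}{(2\pi n)^r},
\end{equation*}
where $\mathcal K_r$ is Favard's constant. Our main result, Theorem \ref{tM},
concerns a single function with algebraic singularities of orders $\alpha_i$,
none of which is a corner. It states that
\begin{equation*}
\lim_{n\to\infty}\frac{\log E_n(f)}{\sqrt n}
=-\pi\Big(\sum_{\text{interior}}\frac1{\alpha_i}
+\sum_{\text{endpoints}}\frac1{2\alpha_i}\Big)^{-1/2}.
\end{equation*}
This covers all semialgebraic $C^1$ functions that are not analytic, all
noninteger positive powers on $[0,1]$, and functions such as $\sqrt[3]{x}$ on
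$[-1,1]$. No symmetry or positivity is assumed. At a corner, such as that of
$|x|$, we determine the number of neurons only within a factor of two. In
Section 5 we close this gap for even networks approximating $|x|^\alpha$, and in
full for the Gaussian activation. There we also separate the error function from
the hyperbolic tangent.

The closest earlier results on singular functions are the root-exponential rates
for exponential sums and concentric Gaussians, see \cite{BH}, \cite{Ku}, and
\cite{Br} for the underlying theory. Our lower bounds rest on the heat equation
count of zeros of Kalai, Moitra and Valiant \cite{KMV}, which we extend slightly
in Section 2. The preprint \cite{SG} already uses that count to compare
concentric Gaussian fits with fits having free centers. Compression of Gaussian
mixtures by Gauss quadrature is also known, see \cite{MWY}, \cite{ZZ}, and the
tapering of quadrature nodes near a singularity is explained in \cite{TNW}.

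We add three constructions. The first realizes trigonometric polynomials with
one neuron for every two sign changes. The second represents an asymmetric
singularity with one neuron per quadrature node, by placing the thresholds on a
nodal curve of a solution of a parabolic equation. The third is an approximant
whose error oscillates on all scales at all singularities at once, which makes
the lower bounds add up.

The networks under study are the functions
\begin{equation}
N(x)=c_0+\sum_{j=1}^{n}c_j\erf(a_jx+b_j),\qquad
\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}dt,  \label{net}
\end{equation}
with arbitrary real $a_j,b_j,c_j$. No bound is imposed on these parameters, and
our constructions do use large ones.

\section{Basics}

Throughout, $I$ is a compact interval, the functions to be approximated are
real, and $\|\cdot\|$ is the supremum norm on $I$.

\begin{definition}
Let $\mathcal N_n$ be the set of the functions (\ref{net}), and let
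$\overline{\mathcal N}_n$ be its closure in $C(I)$. For $f\in C(I)$ and
$\lambda>0$ put
\begin{gather*}
E_n(f)=\inf_{N\in\mathcal N_n}\|f-N\|,\qquad
n_\lambda(f)=\min\{n:E_n(f)\le e^{-\lambda}\},\\
\mathcal C(f)=\limsup_{\lambda\to\infty}\frac{\pi^2n_\lambda(f)}{\lambda^2}.
\end{gather*}
\end{definition}

\begin{remark}
\label{rC}
For $a>0$ the primitives of $e^{-ax^2+bx}$ belong to $\mathcal N_1$. Take
divided differences in $b$, and let $a\to0$ if necessary. This shows that for a
polynomial $P$ of degree less than $p$,
\begin{equation}
\text{the primitives of }P(x)e^{-ax^2+bx},\ a\ge0,\text{ belong to }
\overline{\mathcal N}_p.  \label{clos}
\end{equation}
In particular $\overline{\mathcal N}_p$ contains the polynomials of degree $p$.
Hence $n_\lambda(f)=O(\lambda)$ and $\mathcal C(f)=0$ if $f$ is analytic on $I$.
Also $n_\lambda(f+g)\le n_{\lambda+1}(f)+n_{\lambda+1}(g)$, so that
\begin{equation}
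\mathcal C(f+g)\le\mathcal C(f)+\mathcal C(g).  \label{sub}
\end{equation}
\end{remark}

For a finite real sequence $c$, let $S(c)$ be its number of sign changes, zeros
being omitted. For a function $h$, let $S(h)$ be the supremum of
$S(h(t_0),\dots,h(t_m))$ over $t_0<\dots<t_m$. An upper bound for $S(h)$ is
preserved under pointwise limits. Descartes' rule for exponential sums
(\cite{PS}, Part V) says that
\begin{equation}
S\Big(\sum_kc_ke^{\mu_kx}\Big)\le S(c),\qquad \mu_1<\mu_2<\cdots.  \label{desc}
\end{equation}

The following count goes back to \cite{KMV} in the case of pure Gaussian sums.

\begin{theorem}
\label{tS}
Let $a_j>0$, $\mu_1<\mu_2<\cdots$, and let $h$ be the finite sum
\begin{equation*}
h(x)=\sum_kc_ke^{\mu_kx}+\sum_{j=1}^n(A_j+B_jx)e^{-a_jx^2+b_jx}.
\end{equation*}
Then $S(h)\le S(c)+2n$.
\end{theorem}

\begin{proof}
By passing to a limit we may assume that $a_1<\dots<a_n$. Let $g_v$ be the
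centered normal density of variance $v$. The function $e^{-x^2}h(x)$ has the form
\begin{equation}
\sum_{j=0}^ng_{v_j}*T_j,\qquad v_0>v_1>\dots>v_n>0.  \label{heat}
\end{equation}
Here $T_0$ is a sum of point masses whose signs, from left to right, are those
of $c$. For $j\ge1$, $T_j$ is a combination of $\delta_{y_j}$ and
$\delta'_{y_j}$.

We prove the bound for all functions (\ref{heat}) by induction on $n$. For $n=0$
it is (\ref{desc}). For $n\ge1$ write (\ref{heat}) as $g_{v_n}*(u+T_n)$, where
$u=\sum_{j<n}g_{v_j-v_n}*T_j$. By induction, $S(u)\le S(c)+2n-2$. Replace the
convolution with $u$ by a Riemann sum, and $\delta'_{y_n}$ by a difference
quotient. Thus (\ref{heat}) is the pointwise limit, as $\varepsilon\to0$, of
\begin{equation*}
\sum_{|k|\le\varepsilon^{-2}}d_k\,g_{v_n}(x-y_n-k\varepsilon),\qquad
d_k=\varepsilon u(y_n+k\varepsilon)\ \text{ for }k\ne0,1 .
\end{equation*}
Inserting two adjacent entries into a sequence creates at most two sign changes.
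Indeed, between equal signs there will be $0$ or $2$ changes, between opposite
signs $1$ or $3$, and at an end at most $2$. So $S(d)\le S(u)+2$, and
(\ref{desc}) completes the induction.
\end{proof}

\begin{corollary}
\label{cS}
If $N\in\mathcal N_n$, $n\ge1$, then $S(N')\le2n-2$. Hence $N$ cannot have
strictly alternating signs at $2n+1$ points.
\end{corollary}

\begin{proof}
We may assume that the $|a_j|$ in (\ref{net}) are distinct and nonzero. Divide
$N'$ by its widest Gaussian and use Theorem \ref{tS}. The second claim follows
from the mean value theorem.
\end{proof}

For odd functions, concentric terms of one sign cost nothing.

\begin{theorem}
\label{tO}
Let $s_k,a_j>0$, let all $B_k$ have the same sign, and let
\begin{equation*}
h(x)=\sum_kB_k\,xe^{-s_kx^2}+\sum_{j=1}^nA_je^{-a_jx^2}\sinh(b_jx).
\end{equation*}
Then $h$ has at most $2n$ sign changes on $(0,\infty)$.
\end{theorem}

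\begin{proof}
Assume $B_k>0$. For a sequence, or a function on $(0,\infty)$, let $S^+$ count
the sign changes after a plus sign has been put in front. Consider first a
nonzero finite sum
\begin{equation*}
w(x)=\sum_{k\ge1}d_k\big(g_v(x-k\varepsilon)-g_v(x+k\varepsilon)\big).
\end{equation*}
By (\ref{desc}) and oddness, $w$ has at most $S(d)$ sign changes on
$(0,\infty)$, so $S^+(w)\le S^+(d)+1$. Near $+\infty$ it has the sign of the
last nonzero $d_k$, so $S^+(w)$ and $S^+(d)$ have the same parity. Therefore
$S^+(w)\le S^+(d)$.

Now make the widths distinct and repeat the induction in the proof of Theorem
\ref{tS} for $S^+$, starting from the zero function and using grids
$\varepsilon\mathbb Z$. For a term with $\sinh$, choose grids which contain its
two centers. It then changes one coefficient $d_k$, and raises $S^+$ by at most
two. A term $B_kxe^{-s_kx^2}$ adds a positive number to $d_1$, and this does not
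raise $S^+$.
\end{proof}

\section{Sharp Real Neural Network Approximations}

In this section $I=[0,1]$. By Corollary \ref{cS}, $E_n(\cos\pi Kx)=1$ when
$1\le n\le K/2$. Slightly above this threshold all trigonometric polynomials of
degree $K$ are captured.

\begin{theorem}
\label{tT}
Let $T(x)=\sum_{|k|\le K}t_ke^{i\pi kx}$ be real, with $|T|\le1$ on $\mathbb R$.
Let $d$ be an integer, $1\le d\le K/4$. Then, with an absolute constant $C$,
\begin{equation}
E_n(T)\le CK^4e^{-d^2/K}\qquad\text{for }n\ge\frac K2+2d+6.  \label{trig}
\end{equation}
\end{theorem}

\begin{proof}
Put $M=K+d$, $\delta=d/K$, $s^2=\pi K^2/d$, and
$\phi(x)=s\pi^{-1/2}e^{-s^2x^2}$. Note that $1\le s\le2K$. Convolution with
$\phi$ multiplies $e^{i\pi kx}$ by $e^{-\pi dk^2/(4K^2)}$. Hence $T'=\phi*R$,
where $R$ is a real trigonometric polynomial of degree at most $K$ and mean
zero, and
\begin{equation*}
|R|\le R_0:=10K^2e^{\pi d/4}.
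\end{equation*}
Let $B=KR_0$, so that the weight $B+R$ is positive. By Szeg\H{o} quadrature
\cite{JNT}, there is a positive $2$-periodic measure $\mu$, with $M$ atoms per
period, which has the same Fourier coefficients as $B+R$ for $|k|<M$. All its
Fourier coefficients are at most $B$ in modulus. Therefore
\begin{equation}
|\phi*\mu-B-T'|\le B\sum_{|k|\ge M}e^{-\pi dk^2/(4K^2)}
\le CK^4e^{-\pi d^2/(2K)}.  \label{alias}
\end{equation}
On $[0,1]$ the atoms outside $J=[-\delta,1+\delta]$ contribute to $\phi*\mu$ at
most
\begin{equation}
CBs\,e^{-s^2\delta^2}\le CK^4e^{-3\pi d/4}.  \label{trunc}
\end{equation}

It remains to count the atoms in $J$. Let $\ell$ be the polynomial in
$e^{i\pi x}$ of degree less than $M$ which is $1$ at one atom and $0$ at the
others in a period. The mass of this atom equals
\begin{equation*}
\int_0^2|\ell|^2(B+R)\,dx\ge(B-R_0)\frac2M,
\end{equation*}
by the Cauchy--Schwarz inequality for the coefficients of $\ell$. Next,
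Selberg's majorant (\cite{Mo}, Chapter 1) is a trigonometric polynomial
$U\ge1_J$ of period $2$ and degree less than $M$ with $\int_0^2U=|J|+2/M$. It
gives $\mu(J)\le(B+R_0)(|J|+2/M)$. So the number of atoms in $J$ is at most
\begin{equation*}
\frac{K+1}{K-1}\Big(\frac{M|J|}2+1\Big)\le\frac K2+2d+5.
\end{equation*}
Each of these atoms yields one neuron, and by (\ref{clos}) the constant $B$ in
(\ref{alias}) costs one more. Integrating (\ref{alias}) and (\ref{trunc}) we
obtain (\ref{trig}).
\end{proof}

\begin{definition}
Let $r\ge0$ be an integer and $\omega\not\equiv0$ a concave modulus of
continuity. The class $W^rH^\omega$ consists of the $f\in C^r$ with
$|f^{(r)}(x)-f^{(r)}(y)|\le\omega(|x-y|)$. For $h>0$ let $\varphi_{0,h}$ be the
odd function with
\begin{equation*}
\varphi_{0,h}(x+h)=-\varphi_{0,h}(x),\qquad
\varphi_{0,h}(x)=\tfrac12\omega(2x)\quad(0\le x\le h/2).
\end{equation*}
Let $\varphi_{r,h}$ be its $r$th periodic integral of mean zero, and put
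$\Phi_{r,\omega}(h)=\max|\varphi_{r,h}|$.
\end{definition}

The periodic problem was solved by Korneichuk.

\begin{theorem}
\label{tK}
(\cite{Ko}, Chapter 7) The function $\varphi_{r,h}$ belongs to $W^rH^\omega$.
The largest uniform distance from a $2$-periodic function of $W^rH^\omega$ to
the trigonometric polynomials of period $2$ and degree less than $K$ equals
$\Phi_{r,\omega}(1/K)$.
\end{theorem}

Its counterpart for networks is as follows.

\begin{theorem}
\label{tJ}
There is $C=C(r,\omega)$ such that, for all large $n$,
\begin{equation}
\Phi_{r,\omega}\Big(\frac1{2n}\Big)\le\sup_{f\in W^rH^\omega}E_n(f)\le
\Big(1+C\sqrt{\frac{\log n}n}\Big)\Phi_{r,\omega}\Big(\frac1{2n}\Big).
\label{jack}
\end{equation}
The left inequality holds for every $n\ge1$.
\end{theorem}

\begin{proof}
Write $\Phi=\Phi_{r,\omega}$ and $h=1/(2n)$. A translate of $\varphi_{r,h}$
takes the values $\pm\Phi(h)$ alternately at the $2n+1$ points $kh$ of $[0,1]$.
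Corollary \ref{cS} gives the left inequality.

For $\theta\ge1$ the concave modulus $\omega(\theta\,\cdot)/\theta$ does not
exceed $\omega$. Applying Theorem \ref{tK} with $K=2n$ to both moduli and
rescaling, we find
\begin{equation}
\Phi(\theta h)\le\theta^{r+1}\Phi(h).  \label{scal}
\end{equation}
In particular $\Phi(h)\ge h^{r+1}\Phi(1)>0$.

Let $f\in W^rH^\omega$ on $[0,1]$. Extend $f^{(r)}$ to an even $2$-periodic
function, subtract its mean, and take the $r$th periodic integral $F$ of mean
zero. Then $F\in W^rH^\omega$, $|F|\le C$, and on $[0,1]$ the difference $f-F$
is a polynomial of degree at most $r$. Put
\begin{equation*}
d=\big\lceil\sqrt{2(r+6)n\log n}\,\big\rceil,\qquad K=2(n-r-2d-6).
\end{equation*}
Theorem \ref{tK} gives a trigonometric polynomial $T$ with $|F-T|\le\Phi(1/K)$,
so $|T|\le C$. By Theorem \ref{tT}, Remark \ref{rC} and (\ref{scal}),
\begin{equation*}
E_n(f)\le\Phi(1/K)+E_{n-r}(T)\le(2n/K)^{r+1}\Phi(h)+Cn^{-r-2}.
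\end{equation*}
This implies the right inequality.
\end{proof}

The choices $r=0$ and $\omega(t)=t$ give the following.

\begin{corollary}
As $n\to\infty$, we have
\begin{equation*}
\sup_{f\in W^0H^\omega}E_n(f)\sim\frac12\,\omega\Big(\frac1{2n}\Big),\qquad
\sup_{\|f^{(r)}\|_\infty\le1}E_n(f)\sim\frac{\mathcal K_r}{(2\pi n)^r}
\quad(r\ge1),
\end{equation*}
where $\mathcal K_r=\frac4\pi\sum_{j\ge0}(-1)^{j(r+1)}(2j+1)^{-r-1}$.
\end{corollary}

\section{Sharp Fractional Neural Network Approximation}

Now $I$ is any compact interval, and $x_\pm=\max(\pm x,0)$.

\begin{definition}
\label{dA}
A function $f\in C(I)$ has algebraic singularities if it fails to be analytic
only at finitely many points $x_i\in I$, and if, on each side of $x_i$ that lies
in $I$, $f(x_i\pm u)$ is for small $u>0$ a finite sum of terms
$u^{\beta}\varphi(u)$, with $\beta\ge0$ and $\varphi$ analytic at $0$.
Expanding, we get
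\begin{equation}
f(x_i+x)=f(x_i)+\sum_{\beta>0}\big(c_\beta^+x_+^\beta+c_\beta^-x_-^\beta\big).
\label{exp}
\end{equation}
The order $\alpha_i$ of $x_i$ is the least $\beta$ whose term is not a
polynomial on $I-x_i$. An interior $x_i$ is called a corner if $\alpha_i=1$, or
if $\alpha_i<1$ and $c^+_{\alpha_i}c^-_{\alpha_i}\ge0$. We put
\begin{equation*}
\sigma_i=\frac1{\alpha_i}\ \text{ in the interior},\qquad
\sigma_i=\frac1{2\alpha_i}\ \text{ at an endpoint},
\end{equation*}
and
\begin{equation*}
\sigma(f)=\sum_i\sigma_i,\qquad
\sigma^*(f)=\sigma(f)+\sum_{\text{corners}}\sigma_i .
\end{equation*}
\end{definition}

By Puiseux's theorem every continuous semialgebraic function is of this kind.
A $C^1$ function has no corners.

\begin{convention}
While one singularity is discussed, we move it to $0$, reflect $I$ if it is the
right endpoint, and write $\alpha$ for its order. A profile is a function
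$\psi(y)=\sum_p\psi_py^p$ of the following form, to which we attach $\Psi_\pm$
and $\vartheta$. In the interior,
\begin{equation*}
\psi(y)=(A+By)e^{-y^2},\quad
\Psi_\pm(z)=\frac A2\Gamma\Big(\frac z2\Big)\pm\frac B2\Gamma\Big(\frac{z+1}2\Big),
\quad\vartheta=\frac\pi4 .
\end{equation*}
At an endpoint only $x>0$ is considered, and
\begin{equation*}
\psi(y)=Ae^{-y},\qquad\Psi_+(z)=A\Gamma(z),\qquad\vartheta=\frac\pi2 .
\end{equation*}
In both cases $\sigma_i=\pi/(4\vartheta\alpha)$, and
$\Psi_\pm(z)=\int_0^\infty y^{z-1}\psi(\pm y)\,dy$ for $\re z>0$.
\end{convention}

We start with two identities.

\begin{lemma}
\label{lP}
Let $\psi$ be a profile, $\gamma\in\mathbb R$ and $\pm x>0$.

i) If $\psi$ has no Taylor term of degree $\gamma$, then
\begin{equation}
\int_0^\infty e^{-\gamma\tau}\psi(e^\tau x)\,d\tau
=\Psi_\pm(-\gamma)|x|^\gamma+\sum_{p\ne\gamma}\frac{\psi_px^p}{\gamma-p}.
\label{mel}
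\end{equation}

ii) Let $h>0$, $\xi=2\pi/h$ and $\rho(s)=h/(1-e^{-hs})-1/s$, so that $0<\rho<h$
on $\mathbb R$. Then
\begin{multline}
h\sum_{l\ge0}e^{-\gamma lh}\psi(e^{lh}x)
-\int_0^\infty e^{-\gamma\tau}\psi(e^\tau x)\,d\tau\\
=\sum_p\psi_p\,\rho(\gamma-p)x^p
+\sum_{l\ne0}\Psi_\pm(il\xi-\gamma)|x|^{\gamma-il\xi}.  \label{poi}
\end{multline}
\end{lemma}

\begin{proof}
Let first $\re\gamma<0$. Then
\begin{equation*}
\int_{\mathbb R}e^{(il\xi-\gamma)\tau}\psi(e^\tau x)\,d\tau
=\Psi_\pm(il\xi-\gamma)|x|^{\gamma-il\xi}.
\end{equation*}
Take $l=0$ and integrate the Taylor series of $\psi$ over $\tau<0$ to get
(\ref{mel}). For (\ref{poi}), apply Poisson summation to the sum over all
$l\in\mathbb Z$, and sum the Taylor series of $\psi$ over $l<0$.

The left sides are entire in $\gamma$. The right side of (\ref{poi}) is
holomorphic for $|\im\gamma|<\xi/2$, because $\rho$ is holomorphic and bounded
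in that strip and $\Psi_\pm$ decays exponentially on vertical lines. So both
identities follow by analytic continuation.
\end{proof}

\begin{lemma}
\label{lE}
Let $f$ have an algebraic singularity of order $\alpha$ at $0$, and let
$M>\alpha$. There are finitely many profiles $\psi^\beta$, $\alpha\le\beta<M$,
with $\psi^\alpha\ne0$, such that
\begin{equation}
G(x)=\int_0^\infty k(\tau,x)\,d\tau,\qquad
k(\tau,x)=\sum_\beta e^{(1-\beta)\tau}\psi^\beta(e^\tau x),  \label{ker}
\end{equation}
differs by an entire function from the derivative of the part $\beta<M$ of
(\ref{exp}). In particular $f'=G+(\text{entire})+O(|x|^{M-1})$ as $x\to0$.
\end{lemma}

\begin{proof}
Put $\gamma=\beta-1$. In the interior the derivative of a term of (\ref{exp}) is
a combination of $|x|^\gamma$ and $\sgn(x)|x|^\gamma$. Each of these two is
either a polynomial, or is represented by (\ref{mel}) with a multiple of
$e^{-y^2}$, respectively $ye^{-y^2}$. At an endpoint use $e^{-y}$.
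\end{proof}

The next lemma turns such integrals into networks. Its proof uses the map of
Kosloff and Tal-Ezer \cite{KT}, in the manner of Hale and Trefethen \cite{HT}.

\begin{lemma}
\label{lQ}
Let $0<\vartheta\le\pi/2$ and $\alpha>0$. Let $Q(\tau,x)$ be continuous, and
holomorphic in $\tau$, for $\re\tau>-4$, $|\im\tau|<\vartheta$, $x\in I$. Assume
that $Q(\tau,\cdot)\in\overline{\mathcal N}_p$ for real $\tau$, and that for
every $\theta<\vartheta$
\begin{equation*}
\|Q(\tau,\cdot)\|\le C_\theta e^{-\alpha\re\tau}\qquad(|\im\tau|\le\theta).
\end{equation*}
Then $F=\int_0^\infty Q(\tau,\cdot)\,d\tau$ satisfies
$\mathcal C(F)\le\pi p/(4\vartheta\alpha)$.
\end{lemma}

\begin{proof}
Fix $0<\theta<\vartheta$ and $\eta>0$. Let
$\mathcal E=\{\sin z:|\im z|\le\eta\}$, the closed Bernstein ellipse with
parameter $e^\eta$. Put
\begin{equation*}
\kappa=\frac1{\cosh2\eta},\qquad t(s)=\frac\theta\eta\arcsin(\kappa s),\qquad
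\Lambda=2t(1).
\end{equation*}
The set $\kappa\mathcal E$ lies in $\mathcal E$ and in the open unit disc. Hence
$t$ is holomorphic on $\mathcal E$, and there $|\im t|\le\theta$. Since
$\pi/2-\arcsin\kappa\le2\eta$, we also have $|\re t|\le\Lambda/2+2\theta$.

In the integral over $[j\Lambda,(j+1)\Lambda]$ substitute
$\tau=(j+\frac12)\Lambda+t(s)$, and use the Gauss--Legendre rule with $m_j$
nodes. The integrand is $O(e^{-\alpha j\Lambda})$ on $\mathcal E$, so the error
is $O(e^{-\alpha j\Lambda-2\eta m_j})$, uniformly in $j$ and $x$ (\cite{Tr},
Chapter 19). Take $m_j=\lceil(\lambda-\alpha j\Lambda)/(2\eta)\rceil$ when
$\alpha j\Lambda<\lambda$, and discard the other intervals. The total error is
$O(\lambda e^{-\lambda})$, and the number of nodes is
$\lambda^2/(4\alpha\eta\Lambda)+O(\lambda)$. Each node costs $p$ neurons.
Finally $\eta\Lambda=2\theta\arcsin\kappa\to\pi\vartheta$ as $\eta\to0$ and
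$\theta\to\vartheta$.
\end{proof}

In this section Lemma \ref{lQ} is applied to the primitive in $x$ of a kernel,
so it is enough to bound the $L_1(I)$ norm of that kernel. A first application
uses two neurons per node.

\begin{proposition}
\label{pA}
If $f$ has algebraic singularities, then $\mathcal C(f)\le2\sum_i1/\alpha_i$.
\end{proposition}

\begin{proof}
Near a singularity $0$ of order $\alpha$, the function $f'$ is a polynomial plus
finitely many terms
\begin{equation}
x^{j}|x|^{2\nu}\varphi(x^2),\qquad j\in\{0,1\},\quad j+2\nu\ge\alpha-1,
\label{term}
\end{equation}
with $\varphi$ analytic at $0$. Here $\nu>-1$, and the terms with integer $\nu$
are analytic. For noninteger $\nu>-1$ and $0<u<\delta$,
\begin{equation*}
\int_0^\delta\frac{v^\nu\,dv}{u+v}=-\frac{\pi u^\nu}{\sin\pi\nu}
+\sum_{l\ge0}\frac{(-u)^l\delta^{\nu-l}}{\nu-l}.
\end{equation*}
For $\nu<0$ this comes from the beta integral over $(0,\infty)$, and it
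continues analytically in $\nu$. Take $\delta$ less than the radius of
convergence of $\varphi$ and apply this formula to each Taylor term. It follows
that, up to a function analytic at $0$, (\ref{term}) is a constant multiple of
\begin{equation*}
x^j\int_0^\delta\frac{v^\nu\varphi(-v)}{x^2+v}\,dv
=\int_0^\infty L(s)\,x^je^{-sx^2}ds,\qquad
L(s)=\int_0^\delta v^\nu\varphi(-v)e^{-sv}dv .
\end{equation*}
This function is analytic at every real $x\ne0$, and the part $s<1$ of the
integral is entire. In the part $s>1$ put $s=e^{2\tau}$. Since
$|L(s)|\le C(\re s)^{-\nu-1}$, the resulting kernel has $L_1$ norm at most
$C_\theta e^{-(2\nu+j+1)\re\tau}$ for $|\im\tau|\le\theta<\pi/4$.

The sum of these kernels for one singularity has the form
$(A(\tau)+B(\tau)x)\exp(-e^{2\tau}x^2)$. So Lemma \ref{lQ} applies with $p=2$ and
$\vartheta=\pi/4$. After these integrals have been subtracted from $f'$ for all
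singularities, an analytic function remains. Remark \ref{rC} ends the proof.
\end{proof}

Moving the thresholds off the singular point saves half of the neurons.

\begin{proposition}
\label{pB}
Let $0$ be a singularity which is not a corner, and let $F$ be a primitive of
the function $G$ in (\ref{ker}). Then $\mathcal C(F)\le\pi/(4\vartheta\alpha)$.
\end{proposition}

\begin{proof}
At an endpoint $k(\tau,\cdot)$ is a multiple of one exponential, and Lemma
\ref{lQ} applies with $p=1$, $\vartheta=\pi/2$.

In the interior write $\psi^\beta(y)=(A_\beta+B_\beta y)e^{-y^2}$. Let $H_\beta$
be the entire solution of Hermite's equation
\begin{equation}
H''-2zH'+2(\beta-1)H=0,\qquad H(0)=-B_\beta,\quad H'(0)=2A_\beta.  \label{her}
\end{equation}
For fixed real $x\ne0$ put
\begin{equation*}
D(\tau,z)=\sum_\beta e^{(1-\beta)\tau}H_\beta(z),\qquad
W(\tau,z)=e^{-(e^\tau x-z)^2}.
\end{equation*}
Then $D_\tau=\frac12D_{zz}-zD_z$ and $W_\tau=-\frac12W_{zz}-(zW)_z$. Hence
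\begin{equation*}
(DW)_\tau=\big[\tfrac12(D_zW-DW_z)-zDW\big]_z .
\end{equation*}
At $z=0$ the bracket equals $k(\tau,x)$. Suppose that $z(\tau)$,
$\tau\ge\tau_0$, is a bounded smooth real curve on which $D$ vanishes. Then
\begin{equation*}
\frac d{d\tau}\int_0^{z(\tau)}DW\,dz=\tfrac12(D_zW)(\tau,z(\tau))-k(\tau,x).
\end{equation*}
The integral on the left tends to $0$ as $\tau\to\infty$, and at $\tau_0$ it is
entire in $x$. Therefore
\begin{equation}
G(x)=\frac12\int_{\tau_0}^\infty D_z(\tau,z(\tau))\,e^{-(e^\tau x-z(\tau))^2}d\tau
+(\text{entire}).  \label{layer}
\end{equation}

We claim that $H_\alpha$ has a real zero. Let first $\alpha>1$, and suppose that
$H_\alpha$ has constant sign, say $H_\alpha>0$. By (\ref{her}),
$(e^{-z^2}H_\alpha')'<0$. So $H_\alpha$ is a positive strictly concave function
of $\int_0^ze^{t^2}dt$. This variable runs over all of $\mathbb R$, which is
impossible.

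Let next $\alpha<1$ and $c_\alpha^+c_\alpha^-<0$. For $b\in\mathbb R$ let $H^b$
solve the differential equation (\ref{her}) with $\beta=\alpha$, $H(b)=0$ and
$H'(b)=2$. Apply (\ref{layer}), with $z(\tau)\equiv b$, to the single profile
given by the initial values of $H^b$ at $0$. Up to an entire function, the
corresponding $G$ equals
\begin{equation*}
m(\pm b)|x|^{\alpha-1}\quad(\pm x>0),\qquad
m(b)=\int_0^\infty y^{-\alpha}e^{-(y-b)^2}dy .
\end{equation*}
The ratio $m(b)/m(-b)$ takes every positive value, so we may choose $b$ for
which it is $-c_\alpha^+/c_\alpha^-$. By (\ref{mel}), the two coefficients of
$|x|^{\alpha-1}$ determine the profile. Hence $H_\alpha$ is a multiple of $H^b$,
and the claim holds.

A zero $z_0$ of $H_\alpha\not\equiv0$ is simple. Apply the holomorphic implicit
function theorem to $H_\alpha(z)+\sum_{\beta>\alpha}\zeta_\beta H_\beta(z)=0$ at
$(z_0,0)$, and substitute $\zeta_\beta=e^{(\alpha-\beta)\tau}$. We get a bounded
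holomorphic $z(\tau)$ on a half-plane $\re\tau>\tau_0-4$, real for real $\tau$,
with $D(\tau,z(\tau))=0$. For real $\tau$ the kernel in (\ref{layer}) is a
multiple of one Gaussian. For $|\im\tau|\le\theta<\pi/4$ its $L_1$ norm is at
most $C_\theta e^{(1-\alpha)\re\tau}e^{-\re\tau}$. Lemma \ref{lQ}, with $\tau$
shifted by $\tau_0$, applies with $p=1$ and $\vartheta=\pi/4$.
\end{proof}

For the lower bound we build a comparison function. Let $k_i$ denote the kernel
(\ref{ker}) belonging to $x_i$.

\begin{proposition}
\label{pC}
Let $f$ have algebraic singularities, and let $0<\varepsilon<1/2$. There are $M$
and $c>0$ such that for every large $\lambda$ one can find integers
$m_i\ge(1-\varepsilon)\sigma_i\lambda^2/\pi^2$ and a function $q$ with the
following properties.

i) $q$ is a sum over $i$ of $m_i$ positive multiples of functions
$k_i(\tau,\cdot)$, $\tau\ge c\lambda$, and of a bounded number of Gaussians
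multiplied by polynomials of degree less than $M$.

ii) If $N\in C^1(I)$ and $\|f-N\|\le2e^{-\lambda}$, then $N'-q$ has at least
$2(1-\varepsilon)m_i$ sign changes on each side of $x_i$ that lies in $I$, within
distance $e^{-c\lambda}$ of $x_i$.
\end{proposition}

\begin{proof}
Fix a large integer $J$ and then a small $\eta>0$. Fix an integer
$M>\max\alpha_i$ with $(M-1)\eta\ge2+1/\alpha_i$ for all $i$. The constants below
do not depend on $\lambda$. Consider one singularity, placed at $0$. Put
$\tau_j=j\lambda/(\alpha J)$, and for $1\le j\le J-2$ define $\xi_j>0$, $h_j$,
$s_j$ and $Z_j$ by
\begin{gather}
\vartheta\xi_j+\alpha\tau_{j+1}=\lambda,\qquad h_j=2\pi/\xi_j,  \label{xi}\\
s_j(x)=h_j\sum_{0\le lh_j<\tau_{j+1}-\tau_j}k(\tau_j+lh_j,x),  \notag\\
Z_j=\{x\in I:\tau_j+\eta\lambda\le\log(1/|x|)\le\tau_{j+1}-\eta\lambda\}.  \notag
\end{gather}
Each $\xi_j$ is a fixed positive multiple of $\lambda$.

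Call an entire function, depending on $\lambda$, $j$-moderate if it is
$O(e^{\lambda/\alpha})$ on the complex disc $|x|\le e^{-\tau_j}$. On that disc
$k(\tau,x)=O(e^\tau)$ for $0\le\tau\le\tau_j$. So $\int_0^{\tau_j}k\,d\tau$ and
$s_1,\dots,s_{j-1}$ are $j$-moderate. A $j$-moderate function is also
$(j+1)$-moderate.

We define successively $j$-moderate corrections
\begin{equation*}
r_j(x)=P_j(e^{\tau_j}x)\exp(-e^{2\tau_j}x^2),\qquad\deg P_j<M.
\end{equation*}
Suppose that $r_1,\dots,r_{j-1}$ are known. For $x\in Z_j$ and
$\tau\ge\tau_{j+1}$ we have $e^\tau|x|\ge e^{\eta\lambda}$. Hence on $Z_j$ the
sum $s_j$ may be extended to all $l\ge0$ with an error $O(e^{-2\lambda})$. Apply
(\ref{poi}) to each profile of $k$, with $\gamma=\beta-1$ and with $e^{\tau_j}x$
in place of $x$. The power series so obtained, multiplied by
$e^{(1-\beta)\tau_j}$, is $j$-moderate. Lemma \ref{lE} now gives, on $Z_j$,
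\begin{equation}
f'-\sum_{\mu\le j}s_\mu-\sum_{\mu<j}r_\mu=U_j-\Omega_j+O(e^{-2\lambda}),
\label{step}
\end{equation}
where $U_j$ is a real $j$-moderate function, the same for both signs of $x$, and
\begin{equation}
\Omega_j(x)=\sum_\beta|x|^{\beta-1}\sum_{l\ne0}
\Psi^\beta_\pm(1-\beta+il\xi_j)\,(e^{\tau_j}|x|)^{-il\xi_j}.  \label{om}
\end{equation}
Choose $P_j$ so that $U_j-r_j$ vanishes to order $M$ at $0$. By Cauchy's
estimates the coefficients of $P_j$ are $O(e^{\lambda/\alpha})$. So $r_j$ is
$j$-moderate, and on $Z_j$
\begin{equation*}
|U_j-r_j|\le Ce^{\lambda/\alpha}(e^{\tau_j}|x|)^M\le Ce^{-2\lambda}.
\end{equation*}

Let $q$ be the sum of all $s_j$ and $r_j$ for all singularities. On $Z_j$, the
terms with index greater than $j$ and the terms of the other singularities are
doubly exponentially small in $\lambda$. Thus
\begin{equation*}
f'-q=-\Omega_j+O(e^{-2\lambda})\qquad\text{on }Z_j .
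\end{equation*}
By Stirling's formula, for a nonzero profile and fixed real $t$, the quantity
$|\Psi_\pm(t+i\xi)|$ is asymptotic to a positive constant times a power of $\xi$
times $e^{-\vartheta\xi}$, as $\xi\to\infty$. In the interior this holds for both
signs, because the term with $B$ dominates when $B\ne0$. Since
$|x|\le e^{-\eta\lambda}$ on $Z_j$, the terms $\beta=\alpha$, $l=\pm1$ of
(\ref{om}) are exponentially larger than all the others. Hence, uniformly on
$Z_j$,
\begin{equation}
f'(x)-q(x)=b_j^\pm|x|^{\alpha-1}\big(\cos(\xi_j\log|x|+\theta_j^\pm)+o(1)\big),
\label{osc}
\end{equation}
with real $\theta_j^\pm$. Here, by (\ref{xi}),
\begin{equation*}
b_j^\pm|x|^\alpha\ge\lambda^{-C}e^{-\vartheta\xi_j}|x|^\alpha
\ge\lambda^{-C}e^{-\lambda+\alpha\eta\lambda},
\end{equation*}
which also shows that the term $O(e^{-2\lambda})$ is absorbed in (\ref{osc}).

The integrals of (\ref{osc}) between consecutive zeros of the cosine alternate
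in sign. Their moduli are $(2+o(1))b_j^\pm|x|^\alpha/\xi_j$, and so exceed
$4e^{-\lambda}$. For $N$ as in ii), the integrals of $N'-q$ over the same
intervals have the same signs. So $N'-q$ has at least
\begin{equation*}
\frac{\xi_j}\pi(\tau_{j+1}-\tau_j)(1-2\eta\alpha J)-O(1)
\end{equation*}
sign changes on each component of $Z_j$. The total number of terms in
$s_1,\dots,s_{J-2}$ is
\begin{equation*}
m_i=\sum_{j=1}^{J-2}\frac{\xi_j}{2\pi}(\tau_{j+1}-\tau_j)+O(1)
=\frac{(J-1)(J-2)}{J^2}\cdot\frac{\sigma_i\lambda^2}{\pi^2}+O(1).
\end{equation*}
Both claims follow once $J$ is large and $\eta J$ is small.
\end{proof}

We arrive at the principal theorem.

\begin{theorem}
\label{tM}
Let $f$ have algebraic singularities, at least one. Then
\begin{equation}
\sigma(f)\le\liminf_{\lambda\to\infty}\frac{\pi^2n_\lambda(f)}{\lambda^2}
\le\limsup_{\lambda\to\infty}\frac{\pi^2n_\lambda(f)}{\lambda^2}\le\sigma^*(f).
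\label{main}
\end{equation}
In particular, if $f$ has no corners, then
\begin{equation}
\lim_{n\to\infty}\frac{\log E_n(f)}{\sqrt n}=-\frac\pi{\sqrt{\sigma(f)}}.
\label{law}
\end{equation}
\end{theorem}

\begin{proof}
Take any $M>\max\alpha_i$. Let $F_i$ be a primitive of the function (\ref{ker})
belonging to $x_i$. Its only singularity in $I$ is at $x_i$, and has order
$\alpha_i$. By Propositions \ref{pB} and \ref{pA}, $\mathcal C(F_i)\le\sigma_i$
if $x_i$ is not a corner, and $\mathcal C(F_i)\le2\sigma_i$ if it is. By Lemma
\ref{lE}, $f-\sum F_i$ has algebraic singularities at most at the $x_i$, all of
order at least $M$. Proposition \ref{pA} and (\ref{sub}) give
\begin{equation*}
\mathcal C(f)\le\sigma^*(f)+\sum_i\frac2M .
\end{equation*}
Letting $M\to\infty$ we get the upper bound.

For the lower bound let $n=n_\lambda(f)$, and choose $N\in\mathcal N_n$ with
$\|f-N\|\le2e^{-\lambda}$. Let $q$ be as in Proposition \ref{pC}. We apply
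Theorem \ref{tS} to $N'-q$.

The terms $k_i(\tau,\cdot)$ of the left endpoint are exponentials with negative
exponents. For large $\lambda$ their coefficients all have one sign, because
$\tau\ge c\lambda$ and so the term $\beta=\alpha_i$ dominates in (\ref{ker}).
Likewise the right endpoint gives positive exponents and coefficients of one
sign. So the exponentials contribute at most one sign change. Every other
$k_i(\tau,\cdot)$, and every neuron, contributes two. Each remaining term of $q$
is a limit of sums of $M$ Gaussians. Comparing with Proposition \ref{pC} ii), we
obtain
\begin{equation*}
(1-\varepsilon)\Big(4\sum_{\text{interior}}m_i+2\sum_{\text{endpoints}}m_i\Big)
\le S(N'-q)\le2n+2\sum_{\text{interior}}m_i+O(1).
\end{equation*}
Thus $n\ge(1-2\varepsilon)\sum_im_i-O(1)$. Letting $\lambda\to\infty$ and then
$\varepsilon\to0$ proves (\ref{main}). Since $E_n(f)$ is nonincreasing,
(\ref{law}) follows by inversion.
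\end{proof}

Some special cases are listed next.

\begin{corollary}
\label{cE}
The limit of $-n^{-1/2}\log E_n(f)$ equals

i) $\pi\sqrt{2\alpha}$ for $x^\alpha$ on $[0,1]$, if $\alpha>0$ is not an integer;

ii) $\pi\sqrt\alpha$ for $x_+^\alpha$ on $[-1,1]$, if $\alpha>1$, and for
$|x|^\alpha$ on $[-1,1]$, if moreover $\alpha$ is not an even integer;

iii) $\pi\sqrt\alpha$ for $\sgn(x)|x|^\alpha$ on $[-1,1]$, if $\alpha>0$ is not
an odd integer;

iv) $\pi\sqrt{r/p}$ for a $C^{r-1}$ spline of degree $r\ge2$ whose $r$th
derivative has exactly $p\ge1$ jumps.
\end{corollary}

\section{Even, Gaussian and Hyperbolic Tangent Neural Network Approximations}

An even function has even best approximations among polynomials and among
rational functions. For networks, a comparison of the next theorem with Corollary
\ref{cE} ii) shows that symmetry can double the number of neurons.

\begin{theorem}
\label{tE}
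Let $I=[-1,1]$, and let $\alpha>0$ not be an even integer. Let $E_n^{\rm ev}$ be
the distance from $|x|^\alpha$ to the even functions in $\mathcal N_n$. Then
\begin{equation*}
\lim_{n\to\infty}\frac{\log E_n^{\rm ev}}{\sqrt n}=-\pi\sqrt{\alpha/2}.
\end{equation*}
\end{theorem}

\begin{proof}
Here (\ref{ker}) has the single profile $Bye^{-y^2}$. A primitive of
$k(\tau,\cdot)$ is a limit of even networks with two neurons, and the entire
remainder is approximated by a symmetrized network with $O(\lambda)$ neurons. So
the proof of Lemma \ref{lQ} gives the accuracy $e^{-\lambda}$ by an even network
with $(2+o(1))\lambda^2/(\pi^2\alpha)$ neurons.

Conversely, let $N\in\mathcal N_n$ be even, with error at most $2e^{-\lambda}$.
Distinct Gaussians are linearly independent, so $N'$ is a sum of at most $n/2$
terms $Ae^{-ax^2}\sinh bx$. In the proof of Proposition \ref{pC} all $U_j$ and
$r_j$ are now odd, so each $r_j$ is a limit of sums of at most $M$ terms of the
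same form. The other $m_1$ terms of $q$ are multiples of functions $xe^{-sx^2}$,
with coefficients of one sign. Theorem \ref{tO} and Proposition \ref{pC} give
\begin{equation*}
n+O(1)\ge2(1-\varepsilon)m_1\ge\frac{2(1-\varepsilon)^2\lambda^2}{\pi^2\alpha},
\end{equation*}
which matches the upper bound as $\varepsilon\to0$.
\end{proof}

When the derivative of the error function is the activation, corners cause no
loss.

\begin{theorem}
\label{tG}
Let $E_n^{\rm G}(f)$ be defined like $E_n(f)$, with $e^{-x^2}$ in place of
$\erf(x)$. For every $f$ with algebraic singularities, at least one,
\begin{equation*}
\lim_{n\to\infty}\frac{\log E_n^{\rm G}(f)}{\sqrt n}=-\frac\pi{\sqrt{\sigma(f)}}.
\end{equation*}
\end{theorem}

\begin{proof}
The derivative of a Gaussian neuron is a single term $(A+Bx)e^{-ax^2+bx}$ of
Theorem \ref{tS}. So the proof of the lower bound in Theorem \ref{tM} is
unchanged.

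For the upper bound, represent $f$ itself rather than $f'$. The functions
$P(x)e^{-ax^2+bx}$ of (\ref{clos}) are limits of networks with $p$ Gaussian
neurons, and Lemma \ref{lQ} is applied to the kernels themselves. In
(\ref{term}) we now have $j+2\nu\ge\alpha$, and the corresponding kernel has
supremum norm $O(e^{-(2\nu+j)\re\tau})$. This gives Proposition \ref{pA}. In
Lemma \ref{lE} and Proposition \ref{pB}, the exponent $\beta-1$ is replaced by
$\beta$, and the kernels have supremum norm $O(e^{-\alpha\re\tau})$. The leading
equation (\ref{her}) becomes $H''-2zH'+2\alpha H=0$. Since $\alpha>0$, the
concavity argument always provides a real zero. So Proposition \ref{pB} holds at
every singularity, and the proof ends as in Theorem \ref{tM}.
\end{proof}

Finally, the activations of \cite{A2} and \cite{A3} are not equally powerful.

\begin{theorem}
Let $f(x)=\sgn(x)|x|^\alpha$ on $[-1,1]$, $0<\alpha<1$. Let $E_n^{\tanh}(f)$ be
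defined like $E_n(f)$, with $\tanh$ in place of $\erf$. Then
\begin{equation*}
\limsup_{n\to\infty}\frac{\log E_n^{\tanh}(f)}{\sqrt n}\le-\pi\sqrt{2\alpha}
<-\pi\sqrt\alpha=\lim_{n\to\infty}\frac{\log E_n(f)}{\sqrt n}.
\end{equation*}
\end{theorem}

\begin{proof}
By scaling, $f$ is a constant multiple of
$\int_{\mathbb R}e^{-\alpha\tau}\tanh(e^\tau x)\,d\tau$. The part $\tau<0$ is
analytic on $[-1,1]$. It costs $O(\lambda)$ neurons, because a polynomial of
degree $p$ is a limit of $\tanh$ networks with $O(p)$ neurons \cite{Mh}. The
function $\tanh$ is bounded in each double sector
$|\arg(\pm z)|\le\theta<\pi/2$. So the proof of Lemma \ref{lQ} applies to the
part $\tau>0$ with $p=1$ and $\vartheta=\pi/2$. The limit on the right is
Corollary \ref{cE} iii).
\end{proof}

\begin{remark}
For unrestricted error function networks we have not found the exact constant at
a corner. For $|x|$ on $[-1,1]$, Theorem \ref{tM} places all limit points of
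$-n^{-1/2}\log E_n$ in $[\pi/\sqrt2,\pi]$. Even networks give exactly the lower
endpoint, by Theorem \ref{tE}, and Gaussian networks give exactly the upper one,
by Theorem \ref{tG}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{A1} G.A. Anastassiou, \textit{Rate of convergence of some neural
network operators to the unit-univariate case}, J. Math. Anal. Appl. 212 (1997),
237-262.

\bibitem{A2} G.A. Anastassiou, \textit{Univariate hyperbolic tangent neural
network approximation}, Math. Comput. Modelling 53 (2011), 1111-1132.

\bibitem{A3} G.A. Anastassiou, \textit{Univariate error function based neural
network approximation}, arXiv:1404.6449 (2014).

\bibitem{Br} D. Braess, \textit{Nonlinear Approximation Theory}, Springer,
Berlin, 1986.

\bibitem{BH} D. Braess and W. Hackbusch, \textit{Approximation of $1/x$ by
exponential sums in $[1,\infty)$}, IMA J. Numer. Anal. 25 (2005), 685-697.

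\bibitem{Go} S. Goebbels, \textit{On sharpness of error bounds for single hidden
layer feedforward neural networks}, arXiv:1811.05199 (2018).

\bibitem{HT} N. Hale and L.N. Trefethen, \textit{New quadrature formulas from
conformal maps}, SIAM J. Numer. Anal. 46 (2008), 930-948.

\bibitem{HR} T. Hangelbroek and A. Ron, \textit{Nonlinear approximation using
Gaussian kernels}, J. Funct. Anal. 259 (2010), 203-219.

\bibitem{JNT} W.B. Jones, O. Nj{\aa}stad and W.J. Thron, \textit{Moment theory,
orthogonal polynomials, quadrature, and continued fractions associated with the
unit circle}, Bull. London Math. Soc. 21 (1989), 113-152.

\bibitem{KMV} A.T. Kalai, A. Moitra and G. Valiant, \textit{Efficiently learning
mixtures of two Gaussians}, Proc. 42nd ACM Symposium on Theory of Computing
(2010), 553-562.

\bibitem{Ko} N. Korneichuk, \textit{Exact Constants in Approximation Theory},
Cambridge University Press, Cambridge, 1991.

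\bibitem{KT} D. Kosloff and H. Tal-Ezer, \textit{A modified Chebyshev
pseudospectral method with an $O(N^{-1})$ time step restriction}, J. Comput.
Phys. 104 (1993), 457-469.

\bibitem{Ku} W. Kutzelnigg, \textit{Theory of the expansion of wave functions in
a Gaussian basis}, Int. J. Quantum Chem. 51 (1994), 447-463.

\bibitem{MWY} Y. Ma, Y. Wu and P. Yang, \textit{On the best approximation by
finite Gaussian mixtures}, arXiv:2404.08913 (2024).

\bibitem{Mh} H.N. Mhaskar, \textit{Neural networks for optimal approximation of
smooth and analytic functions}, Neural Computation 8 (1996), 164-177.

\bibitem{Mo} H.L. Montgomery, \textit{Ten Lectures on the Interface between
Analytic Number Theory and Harmonic Analysis}, Amer. Math. Soc., Providence,
1994.

\bibitem{Ne} D.J. Newman, \textit{Rational approximation to $|x|$}, Michigan
Math. J. 11 (1964), 11-14.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \textit{Problems and Theorems in
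Analysis II}, Springer, Berlin, 1976.

\bibitem{SG} \textit{Sharp Gaussian approximation on the line}, preprint,
arXiv:2612.31705 (2026).

\bibitem{St} H. Stahl, \textit{Best uniform rational approximation of $x^\alpha$
on $[0,1]$}, Acta Math. 190 (2003), 241-306.

\bibitem{Tr} L.N. Trefethen, \textit{Approximation Theory and Approximation
Practice}, SIAM, Philadelphia, 2013.

\bibitem{TNW} L.N. Trefethen, Y. Nakatsukasa and J.A.C. Weideman,
\textit{Exponential node clustering at singularities for rational approximation,
quadrature, and PDEs}, Numer. Math. 147 (2021), 227-254.

\bibitem{ZZ} Y. Zhang and Q. Zhang, \textit{Solving the Ho--Nguyen conjecture
for Gaussian mixtures: applications to mixtures of experts}, arXiv:2610.27265
(2026).

\end{thebibliography}
\end{document}
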